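# The worst-case exact penalty threshold for distributed optimization with η-regular private constraints (η ≥ 2, dimension ≥ 2)

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the disagreement between neighbors lets a multi-agent system solve a distributed optimization problem without dual variables, provided that the penalty parameter is large enough. This paper determines how large it must be when every agent has a private closed convex constraint set. The local costs are convex and Lipschitz, the dimension is at least two, and the sets are linearly regular with a constant $\eta\ge2$. On every connected weighted graph, the least Euclidean penalty that is exact for all such problems is an explicit maximum over the cuts of the graph. This holds although vector-valued flows obey no max-flow min-cut theorem. The formula does not depend on the dimension and can be evaluated in polynomial time. It yields the sharp values of both parameters in the double penalty reformulation of Wen and Qin, when the outer radius of the inequality constraint sets is at least twice their inner radius. The values stated by those authors are shown to be insufficient in general.

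**Keywords** Multi-agent systems · Distributed optimization problem · Exact penalty · Linear regularity · Total variation

## Introduction

Multi-agent systems are used in resource allocation, learning and control when the data of a task are spread over a network. In a distributed optimization problem, $m$ agents minimize a sum of private costs over the intersection of private constraint sets, and each agent talks only to its neighbors. Projected subgradient iterations [9] and primal–dual neurodynamic models [7] are two standard approaches.

The penalty method needs neither vanishing step sizes nor dual states. It replaces the consensus constraints by a multiple of the total variation of the states, and it is correct only above a threshold. For scalar unconstrained problems, Ben-Ameur et al. [2] characterized this threshold by a cut condition. Zhang et al. [13] gave the sufficient bound $mL/(2l)$ for unconstrained $L$-Lipschitz costs on $l$-edge-connected graphs. Wang [11] obtained a sufficient bound for an $\ell_1$ penalty through a Hoffman constant.

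Private constraints are less well understood. Wen and Qin [12] penalize both the inequality constraints and the Euclidean disagreement, and state explicit thresholds for the two parameters. The arXiv version of [6] states that the weight $mL$ suffices with private sets. Example 1 below shows that neither statement holds in general, because the threshold depends on how the sets intersect.

The usual measure of this is the linear regularity constant $\eta$ [1]. Given $\eta$, a sufficient parameter of the right order follows from an elementary argument (Remark 2). The exact threshold is harder to find, since the cut arguments of the scalar case fail for vectors (Example 2). To our knowledge it has not been determined before. The contributions are as follows.

1. Consider convex $L_i$-Lipschitz costs and $\eta$-regular closed convex sets in $\mathbb R^n$, with $\eta\ge2$ and $n\ge2$. On every connected weighted graph, the least parameter that is exact for all such problems is
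$$
\lambda^*=\max_{U}\ \frac{\eta}{2\,w(\delta U)}\sqrt{\big(L(U)+L(U^c)\big)^2+\frac{\big(L(U)-L(U^c)\big)^2}{\eta^2-1}} .
$$
Here $U$ ranges over the cuts, $w(\delta U)$ is the weight of the cut, and $L(U)=\sum_{i\in U}L_i$. Unlike in [12], the agents may have different equality constraints.
2. For the same class, changing the shape of the penalty does not help. Every even edge penalty that is exact dominates $\lambda^*\|\cdot\|$ pointwise.
3. In the setting of [12], both penalty parameters are determined sharply when the outer radius is at least twice the inner radius. The same values separate convergence from failure for a continuous-time algorithm of the type proposed there.

For $1\le\eta<2$, the threshold is determined only within a factor of two (Remark 3).

The section "Preliminaries and problem description" collects the tools and assumptions. The section "Problem reformulation and neurodynamic approach" proves the main results. The section "Examples" gives two illustrations, and the section "Conclusions" describes what remains open.

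## Preliminaries and problem description

### Graph theory and convex analysis

Let $\mathcal G(\mathcal N,\mathcal E)$ be an undirected graph with $\mathcal N=\{1,\dots,m\}$, $m\ge2$, and edge weights $w_{ij}>0$. A *cut* is a nonempty proper subset $U\subset\mathcal N$. Its weight $w(\delta U)$ is the total weight of the edges between $U$ and $U^c$, and $\kappa$ is the least weight of a cut. For $\mathbf x=\mathrm{col}\{x_1,\dots,x_m\}$, let
$$
\mathrm{TV}(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}w_{ij}\|x_i-x_j\|,
$$
where the norm is Euclidean. The penalty in [12] counts each edge twice, so it is the case $w_{ij}=2$.

For a closed convex set $D$, the projection is $\Pi_D$ and the normal cone at $c\in D$ is $N_D(c)$. Balls $B(c,r)$ are closed. The directional derivative of $\mathrm{dist}(\cdot,D)$ at $c\in D$ is the support function of $N_D(c)\cap B(0,1)$.

**Definition 1** [1] Closed convex sets $C_1,\dots,C_m$ with $C=\bigcap_iC_i\neq\emptyset$ are *$\eta$-regular* if
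$$
\mathrm{dist}(y,C)\le\eta\max_i\mathrm{dist}(y,C_i)\qquad\text{for all }y\in\mathbb R^n. \tag{1}
$$

### Several necessary lemmas

**Lemma 1** [10] (Crofton) *There is a measure $dH$ on the hyperplanes of $\mathbb R^n$ such that those through a given point form a null set, and those separating $x$ from $y$ have measure $\|x-y\|$.*

Let $U_H$ be the set of agents whose states lie on one side of $H$. Lemma 1 gives
$$
\mathrm{TV}(\mathbf x)=\int w(\delta U_H)\,dH, \tag{2}
$$
where the integrand is zero when $U_H$ is not a cut.

**Lemma 2** [3,4] *Let $F$ be a proper lower semicontinuous convex function on a Euclidean space. Along every solution of $\dot x\in-\partial F(x)$, the value $F(x(t))$ tends to $\inf F$. If the infimum is attained, then $x(t)$ converges to a minimizer.*

The next lemma starts from the known dual form of linear regularity [1].

**Lemma 3** *Let the sets $C_i$ be $\eta$-regular, $c\in C$ and $\nu\in N_C(c)$. There are $\nu_i\in N_{C_i}(c)$ and a unit vector $\xi$ such that $\sum_i\nu_i=\nu$ and $\langle\xi,\nu_i\rangle\ge\|\nu_i\|/\eta$ for all $i$.*

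**Proof** Assume $\nu\ne0$, the other case being trivial. Taking directional derivatives in (1) at $c$ and comparing support functions gives
$$
N_C(c)\cap B(0,1)\subseteq\eta\,\mathrm{conv}\bigcup_i\big(N_{C_i}(c)\cap B(0,1)\big).
$$
Thus each $\nu'\in N_C(c)$ is a sum of vectors $\nu_i'\in N_{C_i}(c)$ with $\sum_i\|\nu_i'\|\le\eta\|\nu'\|$.

Choose a decomposition $\nu=\sum_i\nu_i$ with $\nu_i\in N_{C_i}(c)$ that minimizes $\sum_i\|\nu_i\|$. For $t_i\in[0,1]$, decompose $\nu'=\sum_it_i\nu_i$ as above. The vectors $(1-t_i)\nu_i+\nu_i'$ form another decomposition of $\nu$, so minimality implies
$$
\sum_it_i\|\nu_i\|\le\eta\Big\|\sum_it_i\nu_i\Big\|.
$$
By homogeneity this holds for all $t_i\ge0$. Hence the point $q$ of least norm in $\mathrm{conv}\{\nu_i/\|\nu_i\|:\nu_i\ne0\}$ satisfies $\|q\|\ge1/\eta$. Since $\langle q,\nu_i\rangle\ge\|q\|^2\|\nu_i\|$, the vector $\xi=q/\|q\|$ is as required. $\square$

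### Distributed optimization problem

Consider the problem
$$
\min\ f(y)=\sum_{i=1}^mf_i(y)\qquad\text{s.t.}\quad y\in C_i=S_i\cap\Omega_i,\quad i=1,\dots,m, \tag{3}
$$
where $S_i=\{y\in\mathbb R^n:g_{ik}(y)\le0\text{ for all }k\}$ and $\Omega_i=\{y:A_iy=b_i\}$. The finitely many functions $g_{ik}:\mathbb R^n\to\mathbb R$ are convex. Either kind of constraint may be absent.

**Assumption 1** The graph $\mathcal G$ is connected, and $n\ge2$.

**Assumption 2** The sets $C_i$ are $\eta$-regular, where $\eta\ge2$.

**Assumption 3** Each $f_i$ is convex and $L_i$-Lipschitz on $\mathbb R^n$, with $L_i>0$. Problem (3) attains its optimal value $f^*$.

**Remark 1** The Slater and boundedness conditions of [12] imply Assumption 2 for a suitable $\eta$ (see the proof of Theorem 2). Assumption 2 also allows unbounded sets and different affine sets $\Omega_i$.

## Problem reformulation and neurodynamic approach

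### Problem reformulation

For $\lambda\ge0$, consider
$$
\min\ P_\lambda(\mathbf x)=\sum_{i=1}^mf_i(x_i)+\lambda\,\mathrm{TV}(\mathbf x)\qquad\text{s.t.}\quad x_i\in C_i,\quad i=1,\dots,m. \tag{4}
$$
A penalized problem is *exact* if its optimal value is $f^*$. It is *equivalent* to (3) if its solutions are precisely the points $\mathrm{col}\{y^*,\dots,y^*\}$ with $y^*$ optimal for (3).

Put $\alpha=\arcsin(1/\eta)\in(0,\pi/6]$ and $L(U)=\sum_{i\in U}L_i$. Define
$$
\psi_\eta(s,t)=\frac{\sqrt{s^2+t^2+2st\cos2\alpha}}{\sin2\alpha}
=\frac\eta2\sqrt{(s+t)^2+\frac{(s-t)^2}{\eta^2-1}},
\qquad
\lambda^*=\max_U\frac{\psi_\eta\big(L(U),L(U^c)\big)}{w(\delta U)}. \tag{5}
$$

The aim is to find a feasible point close to any given locally feasible states. We first bound the distances from points in a planar wedge to its apex. We then pass to circular cones in $\mathbb R^n$, and finally to regular sets. The planar bound is proved in a quadratic form so that it can be summed over coordinates.

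**Proposition 1** *Let $z_1,\dots,z_m$ be nonzero complex numbers with arguments $\theta_i\in[-\alpha,\alpha]$, where $0<\alpha\le\pi/6$. Suppose that both values $\pm\alpha$ occur. Then*
$$
\Big(\sum_iL_i|z_i|\cos\theta_i\Big)\Big(\sum_i\frac{L_i|z_i|}{\cos\theta_i}\Big)\le\big(\lambda^*\,\mathrm{TV}(\mathbf z)\big)^2. \tag{6}
$$

**Proof** By homogeneity, assume $\sum_iL_i=1$. Write $\psi(q)=\psi_\eta(q,1-q)$. Differentiating (5) shows that $|\psi'|\le\tan\alpha<1$ on $[0,1]$.

*Step 1: linearization.* Let $\beta=\sum_iL_i\cos\theta_i$, $\beta'=\sum_iL_i/\cos\theta_i$ and $\omega=\sqrt{\beta'/\beta}$. Put
$$
a_i=\frac12\Big(\omega\cos\theta_i+\frac1{\omega\cos\theta_i}\Big)\ge1 .
$$
By the arithmetic–geometric mean inequality, it suffices to prove
$$
\sum_iL_ia_i|z_i|\le\lambda^*\,\mathrm{TV}(\mathbf z). \tag{7}
$$

Let $d_{ij}=1-\cos(|\theta_i|-|\theta_j|)$. The product formula for a difference of cosines gives $(\cos\theta_i-\cos\theta_j)^2\le2d_{ij}\sin^2\alpha$. Since $(\sum_iL_ia_i)^2=\beta\beta'$, it follows that
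$$
\sum_{i,j}L_iL_j(a_ia_j-1)=\sum_{i,j}L_iL_j\frac{(\cos\theta_i-\cos\theta_j)^2}{2\cos\theta_i\cos\theta_j}\le\tan^2\!\alpha\sum_{i,j}L_iL_jd_{ij}. \tag{8}
$$

*Step 2: reflection.* Let $K=\mathrm{conv}\{z_1,\dots,z_m\}$. Let $\hat z_i$ be the farthest point of $K$ on the ray from $0$ through $z_i$. List the distinct points $\hat z_i$ by increasing argument as $\zeta_0,\dots,\zeta_N$. They occur in this order on the boundary of $K$, so they form a closed convex polygon $\Gamma\subseteq K$, possibly a segment traversed twice.

For $1\le k\le N$, side $k$ of $\Gamma$ is $[\zeta_{k-1},\zeta_k]$. Side $0$ is $[\zeta_N,\zeta_0]$. Let $\ell_k$ be the length of side $k$. Put $\epsilon_{i0}=0$. For $k\ge1$, put $\epsilon_{ik}=1$ if $\theta_i\ge\arg\zeta_k$, and $\epsilon_{ik}=-1$ otherwise. With $\mathrm i=\sqrt{-1}$, define
$$
F_k=\sum_iL_ia_i\,e^{\mathrm i(2\alpha\epsilon_{ik}-\theta_i)},\qquad k=0,\dots,N.
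$$

Because $\arg\zeta_0=-\alpha$ and $\arg\zeta_N=\alpha$, the terms containing $\zeta_0$ and $\zeta_N$ cancel in the identity
$$
2|\hat z_i|\sin2\alpha=\mathrm{Im}\Big[e^{\mathrm i(2\alpha-\theta_i)}(\hat z_i-\zeta_0)+e^{\mathrm i(-2\alpha-\theta_i)}(\zeta_N-\hat z_i)+e^{\mathrm i\theta_i}(\zeta_N-\zeta_0)\Big].
$$
This is an algebraic form of the classical reflection argument for Fagnano's problem [5]. Expand the first two differences along the sides of $\Gamma$, multiply by $L_ia_i$, and sum over $i$:
$$
2\sin2\alpha\sum_iL_ia_i|\hat z_i|=\mathrm{Im}\Big[\sum_{k=1}^NF_k(\zeta_k-\zeta_{k-1})+\overline{F_0}\,(\zeta_N-\zeta_0)\Big]\le\sum_{k=0}^N|F_k|\,\ell_k. \tag{9}
$$

*Step 3: two sides at a time.* Almost every line $H$ that meets $\Gamma$ crosses exactly two sides $k<l$. The agents with $\hat z_i$ on one side of $H$ form the set
$$
V_H=\big\{i:\hat z_i\in\{\zeta_k,\dots,\zeta_{l-1}\}\big\}.
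$$
The number $\epsilon_{ik}-\epsilon_{il}$ is constant on $V_H$ and on its complement, and the two constants differ by $2$. This holds both for $k=0$ and for $k\ge1$.

Let $\chi_{ij}=\cos2\alpha$ if exactly one of $i,j$ is in $V_H$, and $\chi_{ij}=1$ otherwise. Put $\varphi_i=\theta_i-\alpha(\epsilon_{ik}+\epsilon_{il})$. The formula for a sum of cosines gives
$$
\tfrac12\big(|F_k|^2+|F_l|^2\big)=\sum_{i,j}L_iL_j\,a_ia_j\,\chi_{ij}\cos(\varphi_i-\varphi_j). \tag{10}
$$

The integers $\epsilon_{ik}+\epsilon_{il}$ lie in $[-2,2]$ and have the same parity. Hence $\varphi_i-\varphi_j=\theta_i-\theta_j+2\alpha h$ for an integer $h$ with $|h|\le2$, and
$$
\big||\theta_i|-|\theta_j|\big|\le|\varphi_i-\varphi_j|\le6\alpha\le\pi .
$$
For $h\ne0$, the first inequality follows from $2\alpha-|\theta_i|-|\theta_j|\ge\big||\theta_i|-|\theta_j|\big|$. Therefore $\cos(\varphi_i-\varphi_j)\le1-d_{ij}$.

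As $a_ia_j\ge1$ and $0<\cos2\alpha\le\chi_{ij}\le1$, the right side of (10) is at most
$$
\sum_{i,j}L_iL_j\chi_{ij}+\sum_{i,j}L_iL_j(a_ia_j-1)-\cos2\alpha\sum_{i,j}L_iL_jd_{ij}.
$$
The last two terms have a nonpositive sum by (8), since $\tan^2\alpha\le\frac13<\frac12\le\cos2\alpha$. The first term equals $\psi(L(V_H))^2\sin^22\alpha$. Consequently
$$
|F_k|+|F_l|\le2\,\psi(L(V_H))\sin2\alpha .
$$
By Lemma 1, the last sum in (9) is the integral of $|F_k|+|F_l|$ over the lines meeting $\Gamma$. Thus
$$
\sum_iL_ia_i|\hat z_i|\le\int_{H\cap\Gamma\ne\emptyset}\psi(L(V_H))\,dH. \tag{11}
$$

*Step 4: return to the original points.* Let $U_H$ consist of the agents whose point $z_i$ lies in the half-plane defining $V_H$. For almost every $H$ in (11), both open half-planes meet $K$, so $U_H$ is a cut. By (5) and $|\psi'|<1$,
$$
\psi(L(V_H))\le\lambda^*w(\delta U_H)+\sum_{i:\ H\text{ separates }z_i,\ \hat z_i}L_i .
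$$
Integrating, and using (2) and (11), we obtain
$$
\sum_iL_ia_i|\hat z_i|\le\lambda^*\,\mathrm{TV}(\mathbf z)+\sum_iL_i\big(|\hat z_i|-|z_i|\big).
$$
Since $a_i\ge1$ and $|\hat z_i|\ge|z_i|$, this implies (7). $\square$

**Proposition 2** *Let $\eta\ge2$. For any $x_1,\dots,x_m\in\mathbb R^n$ and any unit vector $\xi$, there is $c\in\mathbb R^n$ such that*
$$
\langle\xi,x_i-c\rangle\ge\|x_i-c\|\cos\alpha\quad\text{for all }i, \tag{12}
$$
*and $\sum_iL_i\|x_i-c\|\le\lambda^*\,\mathrm{TV}(\mathbf x)$.*

**Proof** Choose orthonormal coordinates $x_i=(x_{i,0},\dots,x_{i,n-1})$ with $x_{i,0}=\langle\xi,x_i\rangle$. Let agent $p$ minimize $x_{i,0}$. For $\tau<x_{p,0}$, put $h_i=x_{i,0}-\tau>0$. For $1\le k\le n-1$, define
$$
s_k=\max_{i,j}\frac{x_{i,k}-x_{j,k}}{h_i+h_j},\qquad c_k=\max_i(x_{i,k}-s_kh_i)=\min_j(x_{j,k}+s_kh_j).
$$
Then $-s_kh_i\le x_{i,k}-c_k\le s_kh_i$, and each of the two bounds is attained by some agent. Let $c(\tau)=(\tau,c_1,\dots,c_{n-1})$ and $Q(\tau)=\sum_ks_k^2$. The point $c(\tau)$ satisfies (12) whenever $Q(\tau)\le\tan^2\alpha$. The function $Q$ is continuous and tends to $0$ as $\tau\to-\infty$, so there are two cases.

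*Case 1: $Q(\tau)<\tan^2\alpha$ for all $\tau<x_{p,0}$.* By (12), $\|x_p-c(\tau)\|\le h_p/\cos\alpha$. Letting $\tau\uparrow x_{p,0}$ shows that $c=x_p$ satisfies (12). Take $U_H$ on the side of $H$ not containing $x_p$. Since $\psi_\eta(s,t)\ge s$, Lemma 1 and (2) give
$$
\sum_iL_i\|x_i-x_p\|=\int L(U_H)\,dH\le\lambda^*\,\mathrm{TV}(\mathbf x).
$$

*Case 2: $Q(\tau)=\tan^2\alpha$ for some $\tau$.* Take $c=c(\tau)$ and $\mu_k=s_k/\tan\alpha$, so that $\sum_k\mu_k^2=1$. Define planar configurations by
$$
z_i^{(k)}=\mu_kh_i+\mathrm i\,(x_{i,k}-c_k).
$$
They satisfy
$$
\sum_k|z_i^{(k)}|^2=\|x_i-c\|^2,\qquad\sum_k|z_i^{(k)}-z_j^{(k)}|^2=\|x_i-x_j\|^2. \tag{13}
$$
If $\mu_k>0$, Proposition 1 applies to $\mathbf z^{(k)}$. The factor $\mu_k$ cancels in (6), leaving
$$
\Big(\sum_iL_ih_i\Big)\Big(\sum_i\frac{L_i|z_i^{(k)}|^2}{h_i}\Big)\le\big(\lambda^*\,\mathrm{TV}(\mathbf z^{(k)})\big)^2 .
$$
If $\mu_k=0$, then $\mathbf z^{(k)}=0$ and this is trivial. Summing over $k$ gives the middle inequality in
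$$
\Big(\sum_iL_i\|x_i-c\|\Big)^2\le\Big(\sum_iL_ih_i\Big)\Big(\sum_i\frac{L_i\|x_i-c\|^2}{h_i}\Big)\le(\lambda^*)^2\sum_k\mathrm{TV}(\mathbf z^{(k)})^2\le\big(\lambda^*\,\mathrm{TV}(\mathbf x)\big)^2 .
$$
The first is the Cauchy–Schwarz inequality. The last is Minkowski's inequality combined with (13). $\square$

**Proposition 3** *Under Assumptions 1 and 2, all points $x_i\in C_i$ satisfy*
$$
\min_{y\in C}\sum_iL_i\|x_i-y\|\le\lambda^*\,\mathrm{TV}(\mathbf x).
$$

**Proof** Let $c^*$ minimize $\Phi(y)=\sum_iL_i\|x_i-y\|$ over $C$. There is $\nu\in N_C(c^*)$ with $-\nu\in\partial\Phi(c^*)$. Take $\nu_i$ and $\xi$ from Lemma 3, and then $c$ from Proposition 2.

A nonzero $\nu_i$ makes an angle of at most $\pi/2-\alpha$ with $\xi$. A nonzero $x_i-c$ makes an angle of at most $\alpha$ with $\xi$. Hence $\langle\nu_i,c-x_i\rangle\le0$. Also $\langle\nu_i,x_i-c^*\rangle\le0$, because $x_i\in C_i$. Adding these inequalities over $i$ gives $\langle\nu,c-c^*\rangle\le0$. The subgradient inequality now yields $\Phi(c^*)\le\Phi(c)\le\lambda^*\,\mathrm{TV}(\mathbf x)$. $\square$

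**Theorem 1** *Fix a connected weighted graph, $n\ge2$, $\eta\ge2$ and $L_1,\dots,L_m>0$.*

1. *For every problem satisfying Assumptions 1–3, problem (4) is exact if $\lambda\ge\lambda^*$, and is equivalent to (3) if $\lambda>\lambda^*$.*
2. *There is such a problem, with linear costs and linear equality constraints only, for which (4) is unbounded below if $\lambda<\lambda^*$ and has a solution without consensus if $\lambda=\lambda^*$.*

**Proof** Let $\mathbf x$ be feasible for (4), and let $c^*$ attain the minimum in Proposition 3. By the Lipschitz property,
$$
P_\lambda(\mathbf x)\ge f(c^*)-\sum_iL_i\|x_i-c^*\|+\lambda\,\mathrm{TV}(\mathbf x)\ge f^*+(\lambda-\lambda^*)\,\mathrm{TV}(\mathbf x).
$$
Optimal consensus points have value $f^*$, and $\mathrm{TV}$ vanishes only at consensus points. This proves part 1.

For part 2, let $U$ attain the maximum in (5). Put $s=L(U)$, $t=L(U^c)$ and $u_\pm=(\cos\alpha,\pm\sin\alpha,0,\dots,0)$. Using the upper sign for $i\in U$ and the lower sign otherwise, set
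$$
C_i=\mathbb Ru_\pm,\qquad f_i(y)=L_i\langle u_\pm,y\rangle. \tag{14}
$$
Then $C=\{0\}$ and $f^*=0$. The mean of the squared distances from $y$ to the two lines is
$$
\|y\|^2-y_1^2\cos^2\alpha-y_2^2\sin^2\alpha\ge\|y\|^2\sin^2\alpha,
$$
so the sets are $\eta$-regular. Define
$$
\hat x_i=-(s+t\cos2\alpha)\,u_+\quad(i\in U),\qquad\hat x_i=-(t+s\cos2\alpha)\,u_-\quad(i\notin U).
$$
With $D=s^2+t^2+2st\cos2\alpha$, the costs sum to $-D$, and the two positions are at distance $d=\sqrt D\sin2\alpha$. Since $D=d\,\psi_\eta(s,t)$, every $\varepsilon>0$ gives
$$
P_\lambda(\varepsilon\hat{\mathbf x})=\varepsilon d\,\big(\lambda\,w(\delta U)-\psi_\eta(s,t)\big). \tag{15}
$$
This is unbounded below for $\lambda<\lambda^*$ and equals $f^*$ for $\lambda=\lambda^*$. $\square$

**Corollary 1** *With the data of Theorem 1, let $\phi:\mathbb R^n\to[0,\infty)$ be even with $\phi(0)=0$. Replace $\lambda\|x_i-x_j\|$ by $\phi(x_i-x_j)$ in (4). The resulting problem is exact for all problems satisfying Assumptions 1–3 if and only if $\phi(v)\ge\lambda^*\|v\|$ for all $v$.*

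**Proof** Sufficiency follows from Theorem 1. For necessity, let $v\ne0$. Apply an orthogonal map to (14), and choose $\varepsilon$ so that the two positions differ by $v$. The penalized value is then $w(\delta U)\big(\phi(v)-\lambda^*\|v\|\big)$, which must be nonnegative. $\square$

**Remark 2** Formula (5) implies
$$
\frac{\eta L(\mathcal N)}{2\kappa}\le\lambda^*\le\frac{\eta L(\mathcal N)}{2\kappa\cos\alpha}.
$$
It also shows that a maximizing cut has weight at most $\kappa/\cos\alpha\le2\kappa/\sqrt3$. All cuts within a fixed factor of the minimum can be listed in polynomial time [8], so $\lambda^*$ can be evaluated in polynomial time.

For comparison, the elementary argument takes $y=\Pi_C(x_1)$ and uses $\max_{i,j}\|x_i-x_j\|\le\mathrm{TV}(\mathbf x)/\kappa$. It gives the sufficient value $(1+\eta)L(\mathcal N)/\kappa$, which exceeds $2\lambda^*$ on every graph.

**Remark 3** For $1\le\eta<2$, part 1 of Theorem 1 applies with $\psi_2$. Conversely, take $C_i=\mathbb R^n$ on one side of a cut, $C_i=\{0\}$ on the other, and $f_i(y)=L_iy_1$. These sets are $1$-regular, so exactness for the whole class requires $\lambda\,w(\delta U)\ge\max\{L(U),L(U^c)\}$. Since $\psi_2(s,t)\le2\max\{s,t\}$, the two bounds differ by a factor of at most two.

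### Double penalty reformulation

Wen and Qin [12] also penalize the inequality constraints. With $G_i(y)=\sum_k\max\{g_{ik}(y),0\}$, their problem is
$$
\min\ P_{\sigma,\lambda}(\mathbf x)=P_\lambda(\mathbf x)+\sigma\sum_{i=1}^mG_i(x_i)\qquad\text{s.t.}\quad x_i\in\Omega,\quad i=1,\dots,m. \tag{16}
$$
The following assumption is theirs, with an inner radius $r$ made explicit.

**Assumption 4** All $\Omega_i$ equal $\Omega=\{y:Ay=b\}$. There is $\tilde x\in\Omega$ such that $g_{ik}(\tilde x)\le-\tilde g<0$ and $B(\tilde x,r)\subseteq S_i\subseteq B(\tilde x,M)$ for all $i,k$, where $M\ge2r>0$.

**Theorem 2** *Fix a connected weighted graph, $n\ge2$, the constants $L_i,\tilde g>0$, and $M\ge2r>0$. Let $\lambda^*$ be given by (5) with $\eta=M/r$, and let $\sigma^*=ML(\mathcal N)/\tilde g$.*

1. *If $\sigma>\sigma^*$ and $\lambda>\lambda^*$, then (16) is equivalent to (3) for every problem satisfying Assumptions 1, 3 and 4.*
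2. *If $\sigma<\sigma^*$ or $\lambda<\lambda^*$, then (16) is not exact for some such problem.*

**Proof** We first check $\eta$-regularity by the classical interior point argument (see [9]). Let $y\in\Omega$, $d=\max_i\mathrm{dist}(y,C_i)>0$ and $p_i=\Pi_{C_i}(y)$. The point
$$
y'=\frac{ry+d\tilde x}{r+d}=\frac r{r+d}\,p_i+\frac d{r+d}\Big(\tilde x+\frac rd(y-p_i)\Big)
$$
lies in every $C_i$, and $\|y-y'\|=(d/r)\|y'-\tilde x\|\le\eta d$. For $y\notin\Omega$, each squared distance in (1) exceeds its value at $\Pi_\Omega(y)$ by $\mathrm{dist}(y,\Omega)^2$. So (1) holds everywhere.

The bound on $\sigma$ follows from the usual Slater argument. Let $\mathbf x\in\Omega^m$ and $v=\sum_iG_i(x_i)$. The points $x_i'=(\tilde gx_i+v\tilde x)/(\tilde g+v)$ belong to $C_i$. By Theorem 1 and convexity,
$$
f^*\le P_\lambda(\mathbf x')\le\frac{\tilde gP_\lambda(\mathbf x)+vf(\tilde x)}{\tilde g+v}.
$$
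As $f(\tilde x)\le f^*+ML(\mathcal N)$, this gives $P_{\sigma,\lambda}(\mathbf x)\ge f^*+(\sigma-\sigma^*)v$. Hence (16) has value $f^*$ and all its solutions have $v=0$. Part 1 now follows from Theorem 1.

For part 2, take $\Omega=\mathbb R^n$ and a number $R\in(\sqrt2\,r,M)$ close to $M$.

Suppose $\lambda<\lambda^*$. By continuity, some cut satisfies $\lambda\,w(\delta U)<\psi_{R/r}(L(U),L(U^c))$. Use the costs in (14) with the angle $\alpha'=\arcsin(r/R)<\pi/4$. Put $\tilde x=(R,0,\dots,0)$ and
$$
g_{i1}(y)=\frac{\tilde g}r\big(\pm y_2\cos\alpha'-y_1\sin\alpha'\big),\qquad g_{i2}(y)=\tilde g\Big(\frac{\|y-\tilde x\|}M-1\Big).
$$
Assumption 4 holds. The feasible set contains $0$ and lies in the wedge $|y_2|\le y_1\tan\alpha'$, where all costs are nonnegative. Thus $f^*=0$. For small $\varepsilon$, each point $\varepsilon\hat x_i$, formed with $\alpha'$, satisfies its own constraints. By (15), the penalized value is negative for every $\sigma$.

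Suppose $\sigma<\sigma^*$, so that $\sigma\tilde g<RL(\mathcal N)$. Take $\tilde x=0$ and $f_i(y)=L_iy_1$. Give agent $1$ the constraint $\tilde g(\|y\|/R-1)\le0$, and give the others $\tilde g(\|y\|/M-1)\le0$. Then $f^*=-RL(\mathcal N)$. Consensus at $(-M,0,\dots,0)$ has the penalized value
$$
f^*+(M-R)\big(\sigma\tilde g/R-L(\mathcal N)\big)<f^*. \qquad\square
$$

### Continuous-time algorithm and convergence analysis

Let $0<\gamma<1$, let $v_i=\Pi_\Omega(x_i)-x_i$, and let $\Pi_0$ be the orthogonal projector onto $\ker A$. Consider
$$
\dot x_i=\big(\|v_i\|^{\gamma}+\|v_i\|^{-\gamma}\big)v_i-\Pi_0u_i,\qquad\mathrm{col}\{u_1,\dots,u_m\}\in\partial P_{\sigma,\lambda}(\mathbf x), \tag{17}
$$
where the first term is zero when $v_i=0$.

**Remark 4** The first term of (17) is the Euclidean form of the fixed-time term of [12], and $\Pi_0$ replaces the sign compensation used there. No novelty is claimed for the algorithm. It is included to show that the thresholds govern the dynamics.

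**Theorem 3** *Under Assumptions 1, 3 and 4, every solution of (17) lies in $\Omega^m$ for $t\ge\pi/(2\gamma)$. If $\sigma>\sigma^*$ and $\lambda>\lambda^*$, all agents converge to a common optimal solution of (3). If $\sigma<\sigma^*$ or $\lambda<\lambda^*$, there is a problem with the same data for which this convergence fails from every initial point.*

**Proof** Since $v_i\perp\ker A$, we have $\dot v_i=-(\|v_i\|^\gamma+\|v_i\|^{-\gamma})v_i$. Thus $\frac d{dt}\arctan\|v_i\|^\gamma=-\gamma$ while $v_i\ne0$, which gives the entering time. The normal component $\mathbf x-\Pi_0\mathbf x$ stays bounded. Monotonicity of $\partial P_{\sigma,\lambda}$ between this point and $\mathbf x$ bounds $\frac d{dt}\|\Pi_0\mathbf x\|$ above by a constant, so solutions do not escape in finite time.

After the entering time, the solution follows the subgradient flow of $P_{\sigma,\lambda}$ restricted to $\Omega^m$. Above the thresholds, Lemma 2 and Theorem 2 give convergence. For the problems in part 2 of Theorem 2, Lemma 2 shows that $P_{\sigma,\lambda}(\mathbf x(t))$ tends to an infimum smaller than $f^*$. This excludes convergence to an optimal consensus point. $\square$

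## Examples

**Example 1** Take two agents in $\mathbb R^2$ with $w_{12}=2$ and $f_1(y)=f_2(y)=y_1$. Let $\tilde x=(1,0)$ and $N\ge10$. The constraints are
$$
\pm Ny_2-y_1\le0,\qquad\|y-\tilde x\|-2\le0,
$$
with one sign for each agent. An equality constraint can be added on an extra coordinate without changing the calculation.

Here $f^*=0$, $L=\tilde g=1$ and $M=2$. Theorem 1 of [12] states that $\sigma>ML/(m\tilde g)=1$ and $\lambda>m\big(L+ML/(m\tilde g)\big)=4$ suffice. However, the states
$$
x_1=\Big(-\frac12,-\frac1{2N}\Big),\qquad x_2=\Big(-\frac12,\frac1{2N}\Big)
$$
satisfy their own constraints and have the penalized value $-1+2\lambda/N$. Exactness therefore fails for every $\lambda<N/2$ and every $\sigma$. Since $N$ is arbitrary, no threshold depending only on $m,L,M,\tilde g$ can be valid.

The two states differ in one coordinate, so the example also applies to the $\ell_1$ penalty in Lemma 3 of the arXiv version of [6]. The proof there compares the states with their average, which need not be feasible.

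**Example 2** Let $L_i=1$ and $w_{ij}=1$. Suppose that $\kappa$ equals the minimum degree, as it does for trees, cycles, complete graphs and hypercubes. A vertex of minimum degree then maximizes the numerator in (5) and minimizes the denominator. For $\eta\ge2$ and $n\ge2$, this gives
$$
\lambda^*=\frac{\eta}{2\kappa}\sqrt{m^2+\frac{(m-2)^2}{\eta^2-1}} .
$$

That cuts determine the threshold is not automatic. Consider the triangle without constraints. At an optimal solution, subgradients summing to zero transmit a vector of norm at most $1$ across each cut. Every cut has weight $2$, so cuts suggest the threshold $1/2$.

Now take $f_i(y)=\langle u_i,y\rangle$, where $u_1,u_2,u_3$ are planar unit vectors at mutual angles $2\pi/3$. Then $f^*=0$, while the states $x_i=-u_i$ have the value $-3+3\sqrt3\,\lambda$. Exactness requires $\lambda\ge1/\sqrt3>1/2$. Thus, without constraints, splitting into three groups can be worse than any split into two. Theorem 1 shows that for the class of $\eta$-regular problems with $\eta\ge2$, two groups always attain the worst case.

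## Conclusions

For convex Lipschitz costs and $\eta$-regular private constraint sets, with $\eta\ge2$ and $n\ge2$, the worst-case exact consensus penalty equals the cut formula (5) on every connected weighted graph. No smaller even edge penalty is exact for this class. When $M\ge2r$, the formula and the Slater bound give the sharp replacements for the two thresholds of [12].

The exact threshold for $1\le\eta<2$ is not determined here. The restriction enters in Step 3 of Proposition 1, where the loss in (8) must be absorbed by the term containing $\cos2\alpha$. Whether a cut formula holds throughout the remaining range is an open question.
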